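# About the Number of Scenarios that Matter in Two-Stage Stochastic IPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 2-stage stochastic integer programs (IPs) with $s$ first-stage variables, $r$ constraints per scenario and matrix entries of absolute value at most $\Delta$. The Graver elements of these programs can be doubly exponential in $r$, and under the Exponential Time Hypothesis so is the time needed to solve them. We ask how many scenarios are needed to describe the feasible first-stage decisions.

We prove that $(2r\Delta+1)^{15rs}$ of the scenarios always have the same feasible decisions as all of them together, whatever the right-hand sides, the bounds and the number of second-stage variables. This is a Helly-type theorem for integer recourse with a singly exponential bound. The scenarios can be found in singly exponential time, which gives a singly exponential kernel for the feasibility problem.

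We also show that $\Delta^{\Omega(rs)}$ scenarios can be necessary even to certify infeasibility. With a third stage, or with large first-stage entries, doubly exponentially many can be necessary. For fixed $r$ and $s$ our kernel is polynomial in $\Delta$, whereas the optimization problem has no such kernel in general unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

## 1 Introduction

Integer programming is NP-hard, but it becomes tractable when the constraint matrix is assembled from small blocks in a suitable pattern. The usual reason is that some quantity attached to the program stays bounded as the number of blocks grows. The best known examples are the size of augmenting steps and the distance between fractional and integral optima. Here we study another such quantity: the number of blocks that constrain the solution at all.

### 1.1 Two-Stage Stochastic IPs and Their Scenarios

In a 2-stage stochastic IP, a decision $x\in\mathbb Z^s$ is taken first. Then one of $n$ scenarios occurs and is answered by a recourse action $y^{(i)}$. The program reads

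$$
\begin{aligned}
\min\quad & (q^{(0)})^Tx+\sum_{i=1}^n (q^{(i)})^Ty^{(i)}\\
& A^{(i)}x+B^{(i)}y^{(i)}=b^{(i)},\quad l^{(i)}\le y^{(i)}\le u^{(i)},\quad y^{(i)}\in\mathbb Z^t\qquad(1\le i\le n),\\
& l^{(0)}\le x\le u^{(0)},\quad x\in\mathbb Z^s .
\end{aligned}\tag{1}
$$

All data are integral, except that lower bounds may be $-\infty$ and upper bounds $+\infty$.

For positive integers $r,s,\Delta$, a *scenario of type $(r,s,\Delta)$* is a tuple $(A,B,b,l,u)$ with $l\le u$, where $A\in\mathbb Z^{r\times s}$ and $B\in\mathbb Z^{r\times t}$ have entries of absolute value at most $\Delta$. The number $t$ is arbitrary. For such a scenario we write

$$
\begin{aligned}
Y(x)&=\{y\in\mathbb R^t\mid By=b-Ax,\ l\le y\le u\},\\
X&=\{x\in\mathbb Z^s\mid Y(x)\cap\mathbb Z^t\ne\emptyset\},\\
R&=\{x\in\mathbb R^s\mid Y(x)\neq\emptyset\}.
\end{aligned}
$$

We call $X$ the *feasible set* of the scenario and $R$ its *relaxation*. For scenario $i$ of (1) they are denoted by $X_i$ and $R_i$. For example, if $A$ is minus the identity and the bounds are $y\ge0$, then $X$ is a translate of the integer cone generated by $B$.

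Hemmecke and Schultz [12] showed that the augmenting steps for (1) can be bounded independently of $n$. Klein [17] gave the first explicit bound by studying the generators of an intersection of integer cones. His bound is doubly exponential, and he proved that this cannot be avoided. Faster algorithms followed [6, 18], but under the Exponential Time Hypothesis doubly exponential time is needed already for $s=1$ [16].

Klein's lower bound uses only singly exponentially many scenarios. This suggests a question about the same intersections: *how many of the sets $X_i$ can be needed to obtain $X_1\cap\dots\cap X_n$?* Counting scenarios does not answer it. There are infinitely many right-hand sides and bounds, and doubly exponentially many column sets $B$.

### 1.2 Helly-Type Theorems and Proximity

Doignon [9] proved that if finitely many convex sets in $\mathbb R^s$ have no common integer point, then this holds already for at most $2^s$ of them. Bounds of this kind underlie the scenario approach to convex and mixed-integer convex programs [3, 4]. They do not apply to integer recourse, since $X$ need not be the set of integer points of a convex set. De Loera, O'Neill and Wang [8] proved a Helly theorem for untranslated integer cones, where the question reduces to the real cones.

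The closest earlier work concerns periodic convexity, discovered by Cslovjecsek, Koutecký, Lassota, Pilipczuk and Polak [7] and developed in [10, 18]. By Ligthart's version [18, Theorem 1], there is a number $\mu=2^{O((\sqrt r\Delta)^r)}$ such that, on each residue class modulo $\mu$, every $X_i$ agrees with a convex set. Applying Doignon's theorem to each class shows that $(2\mu)^s$ scenarios certify infeasibility. This doubly exponential number is the best bound that we know how to derive from the literature.

For preprocessing the situation is similar. The known algorithms yield kernels of doubly exponential size, and the equivalent instances of [15] grow with $n$. Scenario reduction in the sense of stochastic programming (see e.g. [14]) is approximate.

Our main tool is the following theorem, which we state for the zero objective.

**Theorem 1** (Cook, Gerards, Schrijver, Tardos [5]). *Let $G$ be an integer matrix with $N$ columns whose subdeterminants have absolute value at most $\delta\ge1$. If the polyhedron $\{y\mid Gy\le g\}$ contains an integer point, then each of its points has $\ell_\infty$-distance at most $N\delta$ from one of its integer points.*

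### 1.3 Our Results

Throughout the paper let

$$
D=(r\Delta)^r,\qquad \Gamma=(2r\Delta+1)^r,\qquad H(r,s,\Delta)=(2\Delta+1)^{rs}\,\Gamma^{14\min\{r,s\}}\le\Gamma^{15s}.
$$

Every subdeterminant of a matrix $(A\ B)$ has absolute value at most $D$, and $2rD+1\le\Gamma$. A *coset* is a set $z+L$, where $z\in\mathbb Z^s$ and $L\subseteq\mathbb Z^s$ is a lattice of any rank. Single points are cosets.

Our results rest on the following structural lemma.

**Lemma 1.** *Let $s\le r$ and let $P\subseteq\mathbb R^s$ be a polyhedron. There is a family $\mathcal C(P)$ of at most $\Gamma^{13s}$ cosets with the following property. For every scenario of type $(r,s,\Delta)$ with $P\subseteq R$, each point of $(P\cap\mathbb Z^s)\setminus X$ lies in a coset $C\in\mathcal C(P)$ with $C\cap X=\emptyset$.*

Geometrically, the integer points of $R\setminus X$ are the holes of the scenario. For a single integer cone, it is known that far from the boundary only a lattice condition matters [1, 11], and that the other holes run parallel to faces [7, 13]. The new point is that one short list of cosets serves all scenarios at once, wherever their faces lie.

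The lemma has the following consequences.

- Among any number of scenarios, at most $H(r,s,\Delta)$ determine $\bigcap_i X_i$ (Theorem 2). In particular, any finite intersection of translated integer cones in $\mathbb Z^d$ with generators bounded by $\Delta$ is the intersection of $(2d\Delta)^{O(d^2)}$ of them.
- These scenarios can be found in singly exponential time, and feasibility of (1) has a kernel of size $(2r\Delta)^{O(r(r+s))}$ (Theorem 3).

We complement this by lower bounds (Theorem 4). For $\Delta\ge\max\{2,r\}$, the worst-case number of scenarios needed is $\Delta^{\Theta(rs)}$, both for describing the feasible set and for certifying infeasibility. We do not determine the constant in the exponent.

Section 4 examines how far the result extends. Bounded nonnegative recourse costs can be preserved up to a factor $1\pm\varepsilon$ (Theorem 5). Exact optimization has no kernel polynomial in $\Delta$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Theorem 6). Large entries in $A$, or a third stage, force doubly exponentially many scenarios (Theorem 7). As periodic convexity also holds for large entries in $A$, it cannot by itself give Theorem 2.

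## 2 Reducing the Number of Scenarios

We begin with the applications of Lemma 1 and prove the lemma afterwards.

Two equal columns of $B$ can be merged by adding their bounds, and a missing column can be inserted with both bounds zero. Neither step changes $X$ or $R$. In this section we therefore assume that $B$ has every vector of $\{-\Delta,\dots,\Delta\}^r$ as a column exactly once. Then $B$ has rank $r$ and $r\le t=(2\Delta+1)^r\le\Gamma$.

**Theorem 2.** *For any $n$ scenarios of type $(r,s,\Delta)$ there is a set $I\subseteq\{1,\dots,n\}$ with $|I|\le H(r,s,\Delta)$ and*
$$\bigcap_{i\in I}X_i=\bigcap_{i=1}^nX_i .$$

*Proof.* Suppose first that $s\le r$, and let $P=\bigcap_{i=1}^n R_i$. We select scenarios in two steps.

1. For every $c\in\mathbb Z^s$ with $\|c\|_\infty\le D$, select a scenario $i$ that minimizes $\sup\{c^Tx\mid x\in R_i\}$.
2. For every $C\in\mathcal C(P)$ that is disjoint from some $X_i$, select one such scenario $i$.

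This gives a set $I$ of size at most $\Gamma^s+\Gamma^{13s}\le\Gamma^{14s}$. By Lemma 2(a) below, every $R_i$ is described by inequalities with the normals used in step 1. Hence $\bigcap_{i\in I}R_i=P$.

Let $x\in\bigcap_{i\in I}X_i$, so that $x\in P$. Suppose that $x\notin X_j$ for some $j$. By Lemma 1, $x$ lies in a coset $C\in\mathcal C(P)$ disjoint from $X_j$. In step 2 we selected a scenario $i$ with $C\cap X_i=\emptyset$. This contradicts $x\in X_i$.

Now let $s>r$. Divide the scenarios into at most $(2\Delta+1)^{rs}$ groups according to their matrix $A$. Within a group we have $X_i=\{x\in\mathbb Z^s\mid Ax\in X_i'\}$, where $X_i'$ belongs to the scenario of type $(r,r,\Delta)$ in which $A$ is replaced by the identity. By the first case, $\Gamma^{14r}$ scenarios from each group suffice. ∎

The leave-one-out argument of the scenario approach [3] turns this into a sampling bound. Draw $n+1$ independent scenarios of type $(r,s,\Delta)$ from any one distribution. A scenario that is not implied by the other $n$ must belong to $I$. By symmetry, the probability that the last scenario excludes any decision feasible for the first $n$ is at most $H(r,s,\Delta)/(n+1)$.

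#### Computing the Scenarios

We cannot simply test each scenario for redundancy, since that test contains the feasibility problem. Instead we use the explicit form of $\mathcal C(P)$.

Call a tuple of linearly independent vectors $v_1,\dots,v_k\in\mathbb Z^s$, $0\le k\le s$, *short* if $\prod_j\|v_j\|_\infty\le D^2$. Let $\mathcal L$ be the set of lattices generated by short tuples. For each $c\in\mathbb Z^s$ with $\|c\|_\infty\le rD$ such that $c^Tx$ attains a maximum on $P$, fix a maximizer $x_c\in P$. In Section 2.2 we prove Lemma 1 with

$$
\mathcal C(P)=\{z+L\mid L\in\mathcal L,\ z\in\mathbb Z^s,\ \|z-x_c\|_\infty\le3\Gamma^5\text{ for some }c\}.\tag{2}
$$

**Theorem 3.**
*(a) The set $I$ of Theorem 2 can be computed in time $n\,\Gamma^{O(r+s)}\varphi^{O(1)}$, where $\varphi$ is the largest encoding length of a scenario.*

*(b) Given an IP (1), one can compute in polynomial time an IP of the same form and type, of encoding length $\Gamma^{O(r+s)}$, that is feasible if and only if the given one is.*

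*Proof.* (a) By grouping as above, we may assume $s\le r$. Step 1 and the points $x_c$ require $n\Gamma^{O(s)}$ linear programs, each of size polynomial in $\Gamma^s$ and $\varphi$. By Lemma 3(a) below there are $\Gamma^{O(s)}$ short tuples. Prefixes of short tuples are short, so they can be listed in time $\Gamma^{O(s)}$ by adding one vector at a time.

It remains to test whether a coset $z+L$ meets a set $X$. If $L$ is generated by the short tuple $v_1,\dots,v_k$, this asks for an integer solution $(\alpha,y)$ of
$$\sum_{j=1}^k\alpha_jAv_j+By=b-Az,\qquad l\le y\le u.$$
The system has at most $2\Gamma$ variables. By multilinearity, its subdeterminants are at most $D\prod_j\|v_j\|_1\le Ds^sD^2\le D^4$ in absolute value.

We solve its linear relaxation. If this is feasible, Theorem 1 lets us confine each variable to an interval of length $4\Gamma D^4$. We then process the variables in turn and store the attainable partial sums of the left-hand side. At each step there are $\Gamma^{O(r)}$ of them, which gives the claimed time.

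(b) If the input has length at most $\Gamma^{r+s}$, return it. Otherwise (a) runs in polynomial time. Keeping only the scenarios in $I$ and dropping the objective leaves an IP with $N=\Gamma^{O(s)}$ variables and at most $N$ equations. Its subdeterminants are at most $(N\Delta)^N$.

If its relaxation is infeasible, return a trivial infeasible IP. Otherwise take a fractional solution and, by Theorem 1, restrict every variable to distance $N(N\Delta)^N$ from it. After translating by the rounded fractional solution, all bounds and right-hand sides have $O(N\log(N\Delta))$ bits. ∎

### 2.1 About the Normals and Lattices of a Scenario

The proof of Lemma 1 uses two auxiliary statements. The first is a standard consequence of LP duality. We write $B_j$ for a column of $B$ and $B_J$ for the submatrix with columns in $J$.

**Lemma 2.** *Consider a scenario of type $(r,s,\Delta)$.*

*(a) The set $R$ is described by inequalities $c^Tx\le\beta$ with $c\in\mathbb Z^s$ and $\|c\|_\infty\le D$.*

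*(b) Let $x\in R$ and $w\in\{-1,0,1\}^t$, and suppose that $w^Ty\le\gamma$ on $Y(x)$. Then there are $\delta>0$ and $c\in\mathbb Z^s$ with $\|c\|_\infty\le rD$ such that*
$$w^Ty'\le\gamma-\tfrac1\delta\,c^T(x'-x)\qquad\text{for all }x'\in R,\ y'\in Y(x').$$

*Proof.* Let $h(w)=\sup\{w^Ty\mid l\le y\le u\}$, and for $\lambda\in\mathbb R^r$ put
$$\psi_w(\lambda,x)=\lambda^T(b-Ax)+h(w-B^T\lambda).$$
The sign pattern of $w-B^T\lambda$ divides $\mathbb R^r$ into cells. Their closures are pointed polyhedra, because $B$ has rank $r$. For each cell, $\psi_w(\cdot,x)$ is either $+\infty$ on the cell or affine on its closure.

(a) By Farkas' lemma, $x\in R$ if and only if $\psi_0(\lambda,x)\ge0$ for all $\lambda$. For $w=0$ the cells are cones, so it suffices to check their extreme rays. Each such ray is spanned by a vector $\lambda$ given by $\lambda^Tv=\pm\det(B_S\ v)$ for a set $S$ of $r-1$ columns. The resulting inequality has normal $A^T\lambda$, whose entries are subdeterminants of $(A\ B)$ up to sign.

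(b) By LP duality, $\psi_w(\cdot,x)$ has a finite minimum, which is at most $\gamma$. It is attained at a vertex of a closed cell, that is, at $\lambda^T=w_S^TB_S^{-1}$ for a basis $B_S$. Put $\delta=|\det B_S|$ and $c=\delta A^T\lambda$. By Cramer's rule, $\delta B_S^{-1}A$ is integral with entries bounded by $D$. Hence $c$ is integral and $\|c\|_\infty\le rD$. Finally,
$$w^Ty'\le\psi_w(\lambda,x')=\psi_w(\lambda,x)-\lambda^TA(x'-x).\qquad∎$$

The second statement concerns the changes of $x$ that can be compensated by a given set $J$ of second-stage variables. There are doubly exponentially many sets $J$, but few lattices are needed to represent them.

**Lemma 3.** *Let $s\le r$.*

*(a) There are at most $\Gamma^{5s}$ short tuples.*

*(b) For every scenario of type $(r,s,\Delta)$ and every $J\subseteq\{1,\dots,t\}$ there is a lattice $L\in\mathcal L$ such that:*

- *(i) $Ag\in B_J\mathbb Z^J$ for all $g\in L$;*
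- *(ii) if $v\in\mathbb R^s$ and $\eta\in\mathbb R^t$ satisfy $Av\in B\eta+B_J\mathbb R^J$, then $\|v-g\|_\infty\le D\|\eta\|_1+sD^2$ for some $g\in L$.*

*Proof.* (a) The number of vectors in $\mathbb Z^s$ of infinity-norm $m\ge1$ is $(2m+1)^s-(2m-1)^s\le(3^s-1)m^{s-1}$. Therefore
$$\theta:=\sum_{v\in\mathbb Z^s\setminus\{0\}}\|v\|_\infty^{-(s+1)}\le2\cdot3^s-1 .$$
A short tuple satisfies $(D^2/\prod_j\|v_j\|_\infty)^{s+1}\ge1$. Summing this expression over all tuples of at most $s$ nonzero vectors bounds the number of short tuples by
$$D^{2s+2}\sum_{k=0}^s\theta^k\le D^{2s+2}(2\cdot3^s)^s\le\Gamma^{3s+2}\le\Gamma^{5s}.$$
Here we used $2D\le\Gamma$ and $3^s\le3^r\le\Gamma$.

(b) Replacing $J$ by a subset with the same real span, we may assume that $B_J$ has independent columns. Let $\rho$ be the rank of $(A\ B_J)$ and fix $\rho$ independent rows of this matrix. Among the sets $K\subseteq\{1,\dots,s\}$ of size $\rho-|J|$, choose one for which these rows of $(A_K\ B_J)$ form a matrix $M$ of largest absolute determinant. Then $1\le|\det M|\le D$, where the empty determinant is $1$. Let $F$ be the complement of $K$.

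For each $f\in\mathbb R^F$, the system $Av=B_J\xi$, $v_F=f$ has a unique solution $(v(f),\xi(f))$. By Cramer's rule and the choice of $K$, each entry of $v(f)$ is a combination of the entries of $f$ with coefficients in $[-1,1]$. Hence $\|v(f)\|_\infty\le s\|f\|_\infty$.

The vectors $f\in\mathbb Z^F$ for which this solution is integral form the kernel of a homomorphism $\mathbb Z^F\to\mathbb Z^\rho/M\mathbb Z^\rho$. This kernel is a lattice of index at most $D$. By Minkowski's second theorem for the cube, it contains $k=|F|$ independent vectors $f_1,\dots,f_k$ with $\prod_j\|f_j\|_\infty\le D$. The vectors $v_j=v(f_j)$ form a short tuple, since $s^sD\le D^2$. The lattice $L$ they generate satisfies (i) and spans $V=\{v\mid Av\in B_J\mathbb R^J\}$.

For (ii), note that $B\eta$ lies in the column space of $(A\ B_J)$. So $B\eta=Av'+B_J\xi$ for some $\xi$ and some $v'$ supported on $K$. Cramer's rule and linearity in $\eta$ give $\|v'\|_\infty\le D\|\eta\|_1$. Since $v-v'\in V$, we can write $v-v'$ in the basis $v_1,\dots,v_k$ and round the coefficients. This gives $g\in L$ with $\|v-v'-g\|_\infty\le sD^2$. ∎

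### 2.2 Proof of Lemma 1

A one-dimensional example shows the idea. Let $P=[0,\infty)$, and let $X$ be an integer cone with generators in $\{1,\dots,\Delta\}$, translated to an apex $a\le0$. Let $g$ be the greatest common divisor of the generators. If $x\ge0$ is a hole, then either $x\not\equiv a\pmod g$, or $x-a<\Delta^2$ by the classical bound on the Frobenius number. In the first case the whole class $x+g\mathbb Z$ misses $X$. In the second case $x<\Delta^2$, wherever the apex is. So the residue classes with modulus at most $\Delta$, together with the first $\Delta^2$ integer points of $P$, serve all these scenarios.

In higher dimension a hole can be periodic in some directions and close to the boundary in others. We separate the two kinds of directions by asking which bounds can have a large slack. This resembles the distinction between tight and non-tight facets in [7].

*Proof of Lemma 1.* We use the family (2). There are at most $(2rD+1)^s\le\Gamma^s$ vectors $c$, at most $(6\Gamma^5+1)^s\le\Gamma^{7s}$ points $z$ for each of them, and at most $\Gamma^{5s}$ lattices. Hence $|\mathcal C(P)|\le\Gamma^{13s}$.

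Fix a scenario with $P\subseteq R$ and a point $x\in(P\cap\mathbb Z^s)\setminus X$. Then $Y(x)$ is nonempty but has no integer point. Each of the at most $2t$ finite bounds has a *slack* $y_j-l_j$ or $u_j-y_j$.

Put $W=2t^2D$. Call a finite bound *wide* if its slack is at least $W$ at some point of $Y(x)$, and *narrow* otherwise. Averaging one such point for each wide bound gives a point $y^*\in Y(x)$ at which every wide bound has slack at least $W/(2t)=tD$. If there is no wide bound, let $y^*\in Y(x)$ be arbitrary.

Let $J$ be the set of variables that have no narrow bound, and let $L$ be the lattice that Lemma 3(b) provides for $J$.

**Claim 1:** $(x+L)\cap X=\emptyset$.

*Proof of the claim.* Let $Y'\supseteq Y(x)$ be the polyhedron obtained by dropping the wide bounds. If $Y'$ had an integer point, then by Theorem 1 it would have one within distance $tD$ of $y^*$. That point would satisfy the wide bounds and so lie in $Y(x)$. Hence $Y'$ has no integer point.

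Now suppose that $g\in L$ and that $y\in Y(x+g)$ is integral. By property (i), $Ag=B\xi$ for an integer vector $\xi$ supported on $J$. Then $B(y+\xi)=b-Ax$, and $y+\xi$ satisfies all narrow bounds. So $y+\xi$ is an integer point of $Y'$, a contradiction.

**Claim 2:** $x+L\in\mathcal C(P)$.

*Proof of the claim.* Let $\sigma(y)$ be the sum of the slacks of the narrow bounds. Up to a constant, $\sigma(y)=w^Ty$ with $w\in\{-1,0,1\}^t$, and $\sigma\le2tW$ on $Y(x)$. Lemma 2(b) yields $\delta>0$ and an integer vector $c$ with $\|c\|_\infty\le rD$ such that
$$0\le\sigma(y')\le2tW-\tfrac1\delta\,c^T(x'-x)\qquad\text{for all }x'\in R,\ y'\in Y(x').\tag{3}$$
Since $x\in P\subseteq R$, this shows that $c^Tx'$ is bounded above on the nonempty polyhedron $P$. So $x_c$ is defined, and $c^Tx_c\ge c^Tx$.

As $x_c\in R$, we can choose $y'\in Y(x_c)$. By (3) we have $\sigma(y')\le2tW$. Let $\eta$ agree with $y'-y^*$ outside $J$ and vanish on $J$. For $j\notin J$, the number $|\eta_j|$ is the difference between the slacks of a narrow bound at $y'$ and at $y^*$. Both slacks are nonnegative, so
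$$\|\eta\|_1\le\sigma(y')+\sigma(y^*)\le4tW=8t^3D.$$
Moreover, $A(x-x_c)=B(y'-y^*)\in B\eta+B_J\mathbb R^J$. By property (ii) there is $g\in L$ with
$$\|x-g-x_c\|_\infty\le8t^3D^2+sD^2\le9t^3D^2\le3\Gamma^5 .$$
Hence $x+L=(x-g)+L$ belongs to the family (2).

The two claims show that $C=x+L$ is the required coset. ∎

## 3 A Lower Bound for the Number of Scenarios

In this section $\Delta\ge2$ and $Q=\Delta^r$. We first simulate one row with large entries by $r$ rows with small entries, using a base-$\Delta$ encoding as in [17].

**Lemma 4.** *The feasible set of a scenario of type $(1,s,Q)$ is also the feasible set of a scenario of type $(r,s,\Delta)$.*

*Proof.* Let $\lambda=(1,\Delta,\dots,\Delta^{r-1})^T$. Replace each coefficient $a$ by a column $\hat a\in\{-\Delta,\dots,\Delta\}^r$ with $\lambda^T\hat a=a$, and the right-hand side $b$ by $be_1$. Add unbounded second-stage variables with columns $\Delta e_k-e_{k+1}$ for $1\le k<r$. These columns generate $\{z\in\mathbb Z^r\mid\lambda^Tz=0\}$. So integer values of the old variables extend to a solution of the new system exactly if they satisfy the old equation. ∎

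In particular, for $\|a\|_\infty\le Q$ and $2\le p\le Q$, the conditions $a^Tx\ge\beta$ and $a^Tx\not\equiv\beta\pmod p$ are scenarios of type $(r,s,\Delta)$. The second one is $a^Tx-py_1-y_2=\beta$ with $1\le y_2\le p-1$. Such conditions can force one variable to be the square of another.

**Lemma 5.** *For a prime $p$, the condition $x_2\equiv x_1^2\pmod p$ is a conjunction of at most $p^2$ conditions $x_2+ax_1\not\equiv\beta\pmod p$ with $0\le a<p$.*

*Proof.* Take a point of $\mathbb F_p^2$ outside the parabola, and consider the $p$ non-vertical lines through it. The point of the parabola with the same first coordinate lies on none of them. Each of the other $p-1$ points of the parabola lies on exactly one. So one of the lines misses the parabola. We forbid one such line for every point outside the parabola. ∎

**Theorem 4.**
*(a) For $s\ge2$ there are at least $\Delta^{r(s+1)}$ scenarios of type $(r,s,\Delta)$ such that omitting any one of them enlarges the intersection of their feasible sets.*

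*(b) For $s\ge1$ there is an infeasible IP (1) of type $(r,s,\Delta)$ that becomes feasible whenever fewer than $\Delta^{rs/6}$ scenarios are kept.*

*Proof.* (a) The integer cone $S$ generated by $Q-1$ and $Q$ consists of the integers in the intervals $[j(Q-1),jQ]$ for $j\ge0$. It misses $\omega=Q^2-3Q+1$, but contains all larger integers and the $Q-2$ integers just below $\omega$. Thus, for integers $z\ge0$ and $0\le k\le Q-2$,
$$z-k+\omega\in S\iff z\ne k.\tag{4}$$

Call $c\in\mathbb Z^s$ primitive if its entries have greatest common divisor $1$. At most $\sum_{p\text{ prime}}(Q/p)^s<Q^s/2$ vectors in $\{1,\dots,Q\}^s$ are not primitive. Allowing signs, we get at least $2Q^s$ primitive vectors $c$ with $\|c\|_\infty\le Q$.

Let $\rho$ be a large number and put $z_c(x)=\lceil\rho\|c\|_2\rceil-c^Tx$. For each such $c$ and each $0\le k\le Q-2$, take the scenario $z_c(x)-k+\omega\in S$. It has type $(1,s,Q)$, so Lemma 4 applies. There are at least $2Q^s(Q-1)\ge Q^{s+1}$ of these scenarios.

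Fix $(c,k)$. As $c$ is primitive, there is an integer point $x$ with $z_c(x)=k$ whose distance from $\rho c/\|c\|_2$ is bounded independently of $\rho$. Every other primitive vector $c'$ makes a nonzero angle with $c$, so $z_{c'}(x)\ge Q$ once $\rho$ is large enough. By (4), the point $x$ violates scenario $(c,k)$ and no other.

(b) For $s=1$, take the $Q$ conditions $x\not\equiv k\pmod Q$. For $s\ge2$ and $Q<64$, let $x\in\{0,1\}^s$ and cut off each of the $2^s\ge Q^{s/6}$ points by its own inequality with coefficients $\pm1$.

In the remaining case put $m=\lfloor Q/4\rfloor\ge\sqrt Q$ and $k=\lfloor s/2\rfloor\ge s/3$. By Bertrand's postulate there are two primes in $(m,4m]$. For $1\le j\le k$, impose the first-stage bounds $0\le x_{2j-1}<m$ and $0\le x_{2j}<m^2$, and apply Lemma 5 to this pair with both primes. Within the bounds, these scenarios say exactly that $x_{2j}=x_{2j-1}^2$. If $s$ is odd, fix $x_s=0$.

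For every $a\in\{0,\dots,m-1\}^k$ add the scenario
$$\sum_{j=1}^k\left(x_{2j}-2a_jx_{2j-1}+a_j^2\right)\ge1.\tag{5}$$
On the $m^k$ points that were feasible so far, its left-hand side equals $\sum_j(x_{2j-1}-a_j)^2$. So each scenario (5) removes exactly one of these points, and each point is removed once. The IP is infeasible, and all $m^k\ge Q^{s/6}$ scenarios (5) are needed for this. ∎

For fixed $r$ and $s\ge2$, the worst-case number of scenarios in Theorem 2 thus lies between $\Delta^{rs+r}$ and $O(\Delta^{rs+14r^2})$. The relaxations are determined by the $O(\Delta^{rs})$ scenarios of step 1, so integrality of the recourse strictly increases the exponent.

## 4 Costs, Large Entries and More Stages

Theorem 2 preserves every objective that depends on $x$ alone. We now consider the recourse costs
$$f_i(x)=\inf\{(q^{(i)})^Ty\mid y\in Y_i(x)\cap\mathbb Z^t\}$$
and their sum $f=\sum_if_i$, which is proportional to the expected cost of equally likely scenarios. We pass from maxima to sums by the peeling and sampling method of Varadarajan and Xiao [20].

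**Theorem 5.** *Suppose that the set $X^*$ of feasible first-stage decisions of (1) is finite and nonempty. Suppose also that $\|q^{(i)}\|_\infty\le\Delta$ and $f_i\ge0$ on $X^*$ for $1\le i\le n$. For $0<\varepsilon\le1$ there is a set $I$ of*
$$O\big(H(r+1,s+1,\Delta)\,\varepsilon^{-2}\log(2n)\log(2|X^*|)\big)$$
*scenarios with the same feasible decisions, and there are weights $w_i>0$, such that $|\sum_{i\in I}w_if_i(x)-f(x)|\le\varepsilon f(x)$ for all $x\in X^*$.*

*Proof.* Write $H'=H(r+1,s+1,\Delta)$. The set $\{(x,\theta)\in\mathbb Z^{s+1}\mid x\in X_i,\ \theta\ge f_i(x)\}$ is the feasible set of a scenario of type $(r+1,s+1,\Delta)$. By Theorem 2, every nonempty family of scenarios therefore has a nonempty subfamily of size at most $H'$ with the same feasible decisions and the same function $\max_if_i$ on $X^*$.

Let $I_1$ be such a subfamily of all scenarios, $I_2$ one of the remaining scenarios, and so on. For $i\in I_k$ and $x\in X^*$, each of $I_1,\dots,I_k$ contains a scenario of cost at least $f_i(x)$. Hence $f_i(x)\le f(x)/k$.

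Put $\tau=3\varepsilon^{-2}\ln(8|X^*|)$. Keep each $i\in I_k$ independently with probability $p_i=\min\{1,\tau/k\}$, and give it weight $1/p_i$. All of $I_1$ is kept, so the feasible decisions do not change.

For fixed $x$ the weighted sum has mean $f(x)$, and each term with $p_i<1$ lies in $[0,f(x)/\tau]$. By the Chernoff bound, the sum deviates by more than $\varepsilon f(x)$ with probability at most $2e^{-\varepsilon^2\tau/3}=1/(4|X^*|)$. By Markov's inequality, at most $2\tau H'(1+\ln n)$ scenarios are kept with probability at least $1/2$. So some outcome meets all requirements. ∎

Exact optimization with arbitrary costs behaves differently from feasibility. A *polynomial compression* in $\Delta$ is a polynomial-time reduction to some decision problem whose output has length $\Delta^{O(1)}$. For fixed $r$ and $s$, Theorem 3(b) gives one for feasibility.

**Theorem 6.** *There is a constant $s$ such that, for IPs (1) of type $(1,s,\Delta)$, deciding whether the optimum is at most a given number has no polynomial compression in $\Delta$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

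*Proof.* By the cross-composition theorem [2], it suffices to give the following polynomial-time construction. From $T$ instances of an NP-hard problem, each of length at most $N$, produce one instance with $\Delta=N^{O(1)}$ that is a yes-instance exactly if one of the $T$ instances is.

Manders and Adleman [19] showed that it is NP-hard to decide, for positive integers $\alpha,\beta,\gamma$, whether $\alpha v^2+\beta w=\gamma$ has a solution in positive integers. Put $K=2^N$ and encode the $j$-th instance by $z_j=\alpha_j+K\beta_j+K^2\gamma_j$. We may assume that $T\ge2$ and $z_1<\dots<z_T$.

Take first-stage variables $\alpha,\beta,\gamma,v,w\in[1,K-1]$, $z\in[z_1,z_T]$ and $\zeta$, and a variable $\kappa$ that is fixed to $K$ by its bounds. We want to enforce
$$z=\alpha+\kappa(\beta+\kappa\gamma),\qquad\alpha v^2+\beta w=\gamma,\qquad\zeta=z^2.\tag{6}$$
Using $2ab=(a+b)^2-a^2-b^2$ and a constant number of further first-stage variables, we rewrite (6) as linear equations with coefficients in $[-2,2]$ and equations of the form $x_2=x_1^2$. All variables can be bounded to $[0,U]$ with $U=2^{O(N)}$.

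By Chebyshev's bound, the product of the primes up to some $\Delta=O(N)$ exceeds $U^2$. Applying Lemma 5 with all these primes expresses each equation $x_2=x_1^2$ by at most $\Delta^3$ scenarios. Each linear equation is a scenario as well.

Now let
$$g(z)=(z_1+z_2)z-z_1z_2+\sum_{j=2}^{T-1}(z_{j+1}-z_{j-1})\max\{0,z-z_j\}.$$
The $j$-th summand is the recourse cost of the scenario $z-y_1+y_2=z_j$, $y\ge0$, with cost $z_{j+1}-z_{j-1}$ on $y_1$. So, up to an additive constant, we can make $g(z)-\zeta$ the objective.

On $[z_j,z_{j+1}]$ we have $g(z)-z^2=(z-z_j)(z_{j+1}-z)$. Hence the optimum is at most $0$ exactly if (6) has a solution with $z\in\{z_1,\dots,z_T\}$. This holds exactly if one of the $T$ instances is solvable. ∎

Finally, the singly exponential bound fails in two standard generalizations of (1). The first allows large entries in the matrices $A^{(i)}$, as in [7]. The second is the 3-stage IP, in which each second-stage node has its own variables and its own third-stage scenarios. These may involve both $x$ and the variables of that node.

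**Theorem 7.** *Let $\Delta\ge2$. Certifying infeasibility can require*

*(a) $2^{\Omega(\Delta^r)}$ scenarios in an IP (1) with $s=2$, if only the entries of the $B^{(i)}$ are bounded by $\Delta$;*

*(b) $2^{\Omega(\Delta^r)}$ second-stage nodes in a 3-stage IP with entries bounded by $\Delta$, one first-stage variable, two variables per second-stage node and $r$ rows per third-stage scenario.*

*Proof.* Let $\Pi=2^{\Omega(\Delta^r)}$ be the product of all primes up to $\Delta^r$.

(a) Put $m=\lfloor\sqrt\Pi\rfloor$, and impose $0\le x_1<m$ and $0\le x_2<m^2$. Lemmas 4 and 5, applied with all these primes, enforce $x_2=x_1^2$. Add the $m$ inequalities (5) with $k=1$, whose large entries occur only in $A$. As before, the IP is infeasible and each of these inequalities is needed.

(b) For $0\le k<\Pi$, create a second-stage node with variables $y_1\in\mathbb Z$ and $1\le y_2\le\Pi-1$. Give it one third-stage scenario $x-y_1-y_2=k$. For each prime $p\le\Delta^r$, give it a scenario stating that $p$ divides $y_1$, which is possible by Lemma 4. The node is feasible exactly if $x\not\equiv k\pmod\Pi$. So the IP is infeasible, and it becomes feasible when any node is omitted. ∎
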